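# A Support Vector Limit for Infinitely Imbalanced Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (2007) proved that when one class grows without bound, logistic regression converges to an exponential tilt of the majority distribution. His theorem requires the majority to have all exponential moments and to surround the minority mean. He gave a numerical example for the failure of each condition, and the limit theory in both cases has remained open. We show that the tilt gives way to a support vector machine. First, for an arbitrary majority distribution, the slope converges if and only if the minority mean is surrounded. If that mean lies outside the majority's convex hull, the slope grows like the logarithm of the imbalance factor, and its rescaled limit solves a hinge-loss program. This identifies the power laws that Owen observed and shows that they carry logarithmic corrections. Next, for Weibull, lognormal and power-law tails, we find the rate at which the slope vanishes and its limiting direction. A sharp transition follows. With $n$ minority examples, $N$ majority examples and Pareto tails of index $\kappa>1$ in dimension at least two, the direction generically converges if and only if $N=o(n^\kappa)$. Beyond this threshold, extreme majority points keep it random. For $\kappa<1$, its limit law does not depend on the minority at all.

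## 1 Introduction

In fraud detection, rare-disease screening and species mapping, a few positive examples face a nearly unlimited supply of negatives. Logistic regression is a standard classifier for such data. Its behavior under extreme imbalance also underlies the correspondence between logistic regression and Poisson process models [1, 2].

The basic result is due to Owen [3]. As the majority grows, the intercept tends to $-\infty$, and the slope converges to the parameter that tilts the majority mean onto the minority mean. Two hypotheses are needed. The majority must have a finite moment generating function everywhere, and it must surround the minority mean. The first excludes heavy-tailed features such as transaction amounts. The second can fail when the positives are anomalous.

Owen illustrated both failures numerically. For a Cauchy majority, the slope tends to zero. For a uniform majority on $[0,1]$ with minority points $1/2$ and $2$, the exponentiated coefficients appear to follow power laws, which he did not pursue. Later limit theorems retain conditions of both kinds [4, 5]. Yet a slope that tends to zero or infinity still ranks the test points, and that ranking determines the ROC curve. This leaves the question: *Which classifier does infinitely imbalanced logistic regression learn when Owen's conditions fail?*

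We answer it by finding the scale on which the majority loss becomes a constraint, or a hinge penalty, under which the minority loss is minimized. We work with an actual majority sample and allow the minority to grow at any rate $n=o(N)$.

The paper makes four contributions.
① **Convergence Without Tail Conditions:** The slope converges exactly when the minority mean is surrounded (Theorem 3.2).
② **The Limit Outside the Hull:** The rescaled coefficients solve a support vector program with a hard margin on the majority (Theorem 3.4). In one dimension we determine them up to an additive $o(1)$, which resolves Owen's uniform example (Corollary 3.6).
③ **The Limit Under Heavy Tails:** We obtain exact rates and limits for Weibull, lognormal and power-law tails, including the Cauchy case (Theorems 3.9, 3.11 and 3.12).
④ **A Sharp Stability Threshold:** Under power-law tails with a finite mean, the direction converges if and only if $n$ is of larger order than the norm of the largest majority point (Theorem 3.13).

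## 2 Related Work

Glasserman and Li [4] extend Owen's theorem to a family of losses, and Goldman and Zhang [5] derive a second-order expansion. Both assume surrounding and exponential moments. Chaudhuri et al. [6] use extreme value theory to explain why discarding majority data can help max-margin classifiers. To our knowledge, no earlier work identifies the rescaled limit of logistic regression in either of Owen's two remaining cases. Appendix A discusses further work and the origins of our techniques.

## 3 Proposed Approach

### 3.1 Training Under Infinite Imbalance

We begin with the model. Appendix B collects the notation.

Let $F$ be a distribution on $\mathbb R^d$ that is not concentrated on a hyperplane. The majority consists of the first $N$ terms of an i.i.d. sequence $X_1,X_2,\ldots\sim F$. Let $C$ be the closed convex hull of the support of $F$, and put
$$h_C(b)=\sup_{x\in C}b\cdot x,\qquad K(\beta)=\log\mathbb E\,e^{\beta\cdot X}.$$
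Both functions may equal $+\infty$. The minority consists of deterministic points $y_1,\dots,y_n$. These points and their number may depend on $N$.

**Definition 3.1.** The problem is *infinitely imbalanced* if $\mathrm{IF}=N/n\to\infty$ and the empirical distribution $G_N$ of the minority converges in the Wasserstein-1 distance to a distribution $G$. We write $m$ for the mean of $G$ and $T=\log\mathrm{IF}$.

We assume this throughout. It covers Owen's fixed minority sample. By conditioning, it also covers an independent, growing i.i.d. sample from any $G$ with a finite mean.

Let $\ell(z)=\log(1+e^z)$ and $\sigma=\ell'$. The *fit* $(\hat\alpha,\hat\beta)$ minimizes
$$L_N(\alpha,\beta)=\frac1n\sum_{i=1}^n\ell(-\alpha-\beta\cdot y_i)+\frac1n\sum_{j=1}^N\ell(\alpha+\beta\cdot X_j).\tag{1}$$
Almost surely, $L_N$ is strictly convex for all large $N$, so the fit is unique when it exists.

### 3.2 Surrounded Case: Baseline Analysis

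Owen's surrounding condition is equivalent to $m\in\operatorname{int}C$. It alone decides whether the slope converges.

> **Theorem 3.2.** If $m\in\operatorname{int}C$, then $K(\beta)-\beta\cdot m$ has a unique minimizer $\beta^*$. Almost surely, the fit exists for all large $N$, and
> $$\hat\beta\to\beta^*,\qquad \hat\alpha+T\to-K(\beta^*).$$
> If $m\notin\operatorname{int}C$, then almost surely no subsequence of fitted slopes is bounded. (Proof in Appendix C.2.)

When $K$ is finite everywhere, $\beta^*$ solves Owen's equation $\nabla K(\beta^*)=m$. In general that equation may have no solution. The theorem identifies the limiting classifier unless the slope diverges or $\beta^*=0$. We take these cases in turn.

### 3.3 Extension to Minority Means Outside the Hull

**Assumption 3.3.** No hyperplane weakly separates the classes: $G\{y:u\cdot y<h_C(u)\}>0$ for every $u\ne0$.

For a fixed minority sample, this assumption is necessary for the fit to exist. If it fails at $u$, then $L_N$ strictly decreases in the direction $(-h_C(u),u)$ for all large $N$. Define
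$$H(b)=\int\big(1+h_C(b)-b\cdot y\big)_+\,dG(y).\tag{2}$$

> **Theorem 3.4.** Under Assumption 3.3, $\arg\min H$ is nonempty and compact. It contains $0$ if and only if $m\in C$. Almost surely, the fit exists for all large $N$, and
> $$\operatorname{dist}\Big(\frac{(\hat\alpha,\hat\beta)}{T},\ \big\{(-1-h_C(b),\,b):b\in\arg\min H\big\}\Big)\to0.$$
> (Proof in Appendix C.3.)

Program (2) is a support vector machine with a hard margin on the majority, a hinge loss on the minority and no norm penalty. Owen's limit depends on all of $F$ but only on the mean of $G$. Here $F$ enters only through its hull, while the individual minority points matter.

> **Proposition 3.5.** Let Assumption 3.3 hold.
>
> (i) The value $\min H$ is the largest fraction of the minority whose mean lies in $C$:
> $$\min H=\max\Big\{\int w\,dG:\ 0\le w\le1,\ \int y\,w\,dG\in\Big(\int w\,dG\Big)C\Big\}.$$
> (ii) For Lebesgue-almost every fixed minority sample that satisfies the assumption and has $m\notin C$, the minimizer of $H$ is unique. (Proof in Appendix C.4.)

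Thus the exponentiated coefficients generically have the form $N^{\text{const}+o(1)}$. The next result shows that they need not be pure power laws.

> **Corollary 3.6.** Let $d=1$, $\sup C=0$, and $F([-\varepsilon,0])\sim A\varepsilon^p$ as $\varepsilon\downarrow0$, where $A>0$ and $p\ge0$. Fix $y_1<\dots<y_n$, and suppose that $\sum_{i<k}y_i<0<\sum_{i\le k}y_i$ for some $k$. Put $w=-\sum_{i<k}y_i/y_k\in(0,1)$. Almost surely,
> $$e^{\hat\alpha}\sim\frac{k-1+w}{A\,\Gamma(p+1)}\cdot\frac{(\log N/y_k)^p}{N},\qquad e^{\hat\alpha+\hat\beta y_k}\to\frac{1-w}{w}.$$
> (Proof in Appendix C.5.)

### 3.4 Extension to Weibull and Lognormal Tails

We now turn to $\beta^*=0$. When $F$ has a finite mean, let $\delta=m-\mathbb EX$ be the shift between the classes.

**Assumption 3.7.** Let $\psi(t)=t^\gamma$ with $0<\gamma<1$, or $\psi(t)=A(\log t)^\gamma$ with $A>0$ and $\gamma>1$. For each $u\in\mathbb R^d$ there is $\tau(u)\in[0,\infty)$ with the following property. For each fixed $s>0$ and all large $t$,
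$$\mathbb P(u\cdot X>st)\le e^{-\psi(t)}\ \text{ if }s>\tau(u),\qquad \mathbb P(u\cdot X>st)\ge e^{-\psi(t)}\ \text{ if }s<\tau(u).$$
We call $u$ *heavy* if $\tau(u)>0$.

**Definition 3.8.** A shift $\delta\ne0$ is *admissible* if $u\cdot\delta<0$ for every $u\ne0$ that is not heavy.

If all directions are heavy, every nonzero shift is admissible. The definition also accommodates one-sided tails, as with nonnegative features. The proofs show that admissibility forces $\beta^*=0$.

> **Theorem 3.9.** Let Assumption 3.7 hold and let $\delta$ be admissible. Define sequences $M_N,\theta_N,r_N\to\infty$ by
> $$\psi(M_N)=\log N,\qquad \theta_N=\log\frac{N}{\max(n,M_N)},\qquad \psi(r_N)-\log r_N=\theta_N.$$
> Then, in probability,
> $$\operatorname{dist}\Big(\frac{r_N}{\theta_N}\hat\beta,\ \arg\max\{\delta\cdot b:\tau(b)\le1\}\Big)\to0.$$
> (Proof in Appendix C.7.)

The limit is again a hard-margin program, now governed by the shape of the tail. For $\psi(t)=t^\gamma$, the slope has order $(\log\mathrm{IF})^{1-1/\gamma}$.

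### 3.5 Extension to Power-Law Tails

**Assumption 3.10.** $F$ is regularly varying with index $\kappa>0$. That is, with $\bar F(t)=\mathbb P(|X|>t)$, there is a nonzero measure $\nu$ on $\mathbb R^d\setminus\{0\}$ such that $\nu(tE)=t^{-\kappa}\nu(E)$ and
$$\mathbb E\,\varphi(X/t)\,/\,\bar F(t)\to\int\varphi\,d\nu$$
for all bounded continuous $\varphi$ vanishing near $0$. We call $u$ *heavy* if $\nu\{z:u\cdot z>1\}>0$.

Choose $M_N$ with $N\bar F(M_N)\to1$. This is the order of the largest norm in the majority sample. Let $\{Z_l\}$ be a Poisson process with intensity $\nu$, and define
$$\Phi_c(b)=-\delta\cdot b+\begin{cases}0\text{ if }\sup_l b\cdot Z_l\le1,\text{ and }+\infty\text{ otherwise},&c=0,\\[2pt] c^{-1}\sum_l(b\cdot Z_l-1)_+,&0<c<\infty,\\[2pt] \int(b\cdot z-1)_+\,d\nu(z),&c=\infty.\end{cases}\tag{3}$$

> **Theorem 3.11.** Let Assumption 3.10 hold with $\kappa>1$, let $\delta$ be admissible, and let $n/M_N\to c\in[0,\infty]$.
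>
> (i) If $c<\infty$ and $\Phi_c$ almost surely has a unique minimizer $B_c$, then
> $$\frac{M_N}{\log(N/M_N)}\,\hat\beta\ \Rightarrow\ B_c.$$
> (ii) If $c=\infty$, choose $r_N\to\infty$ with $r_N\bar F(r_N)\sim1/\mathrm{IF}$. Then $\operatorname{dist}(r_N\hat\beta/T,\ \arg\min\Phi_\infty)\to0$ in probability.
>
> (iii) For each $c$ and Lebesgue-almost every admissible $\delta$, the minimizer of $\Phi_c$ is almost surely unique and nonzero. (Proof in Appendix C.8.)

The limit is a support vector machine whose majority points are the extremes of the sample. The ratio $n/M_N$ sets the softness of its margin. For heavier tails, the limit takes another form.

> **Theorem 3.12.** Let Assumption 3.10 hold, with every $u\ne0$ heavy. Suppose either that $\kappa<1$, in which case set $\omega=0$, or that $\kappa=1$, $F$ is symmetric about $0$ and $N/M_N\to\omega<\infty$. Then $M_N\hat\beta$ converges in law to the almost surely unique minimizer of
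> $$-\omega\,m\cdot b+\lim_{\varepsilon\downarrow0}\sum_{|Z_l|>\varepsilon}\big(e^{b\cdot Z_l}-1\big).\tag{4}$$
> (Proof in Appendix C.9.)

For $\kappa<1$, the minority does not appear in (4).

### 3.6 A Sharp Guarantee for Stability of the Classifier

The ranking of test points depends only on $\hat\beta/|\hat\beta|$. We can now say exactly when this direction settles down.

> **Theorem 3.13.** Let $d\ge2$, let Assumption 3.10 hold with $\kappa>1$, and fix the sizes $n=n_N$. For Lebesgue-almost every admissible $\delta$,
> $$\hat\beta/|\hat\beta|\text{ converges in probability}\quad\Longleftrightarrow\quad n/M_N\to\infty.$$
> If $\bar F(t)\asymp t^{-\kappa}$, the condition is $N=o(n^\kappa)$. (Proof in Appendix C.10.)

Adding majority data can therefore destabilize the classifier. Since $\kappa$ may be arbitrarily large, no finite number of moments prevents this.

## 4 Examples

**Owen's uniform example.** Let $F$ be uniform on $[0,1]$, with minority points $1/2$ and $2$. After a shift by $-1$, Corollary 3.6 applies with $A=p=1$, $k=2$, $y_k=1$ and $w=1/2$. In the original coordinates,
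$$e^{\hat\beta}\sim\frac{2N}{3\log N},\qquad e^{\hat\alpha}\sim\frac{9(\log N)^2}{4N^2}.$$

**Owen's Cauchy example.** For a standard Cauchy majority, $M_N=2N/\pi$ and $\omega=\pi/2$. By Theorem 3.12, the slope fitted to an i.i.d. sample has order $1/N$, with the limit law given by (4).

**Independent heavy-tailed features.** Suppose the coordinates of $X$ are i.i.d., symmetric and regularly varying with index $\kappa>1$, and that every $\delta_i\ne0$. Then $\nu$ is supported on the coordinate axes, and (3) separates by coordinate. If $n/M_N\to\infty$, the limiting direction is proportional to
$$\big(\operatorname{sign}(\delta_i)\,|\delta_i|^{1/(\kappa-1)}\big)_{i\le d}.$$
If $n/M_N\to0$, it is proportional to $(\operatorname{sign}(\delta_i)/W_i)_{i\le d}$, where the $W_i$ are i.i.d. Fréchet variables. In this second regime, the magnitude of a feature's weight has the same law however small its mean shift is.

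**Limitations.** Theorems 3.2 and 3.4 impose no tail condition. When $\beta^*=0$, however, our rates require one of the stated tail models. We do not give exact rates for $m\in\partial C$, for $\delta=0$ or shifts on the boundary of the admissible set, or for the cases with $\kappa\le1$ outside Theorem 3.12. When a limit program has several solutions, we do not identify which is selected.

**Scope.** The dimension is fixed, the fit is unregularized, and all results are asymptotic.

## 5 Conclusion

We determined the behavior of infinitely imbalanced logistic regression in the two cases excluded by Owen's theorem. A minority mean outside the majority hull leads to a hinge loss on the minority. Heavy tails with a finite mean lead to a margin condition on the extremes of the majority. For power-law tails, the resulting classifier is stable exactly when the number of minority examples dominates the norm of the largest majority point.

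# Appendix

## A Related Works

### A.1 Imbalanced Logistic Regression

Owen [3] replaces the majority sum in (1) by an integral against $F$. We keep the sample, whose fluctuations drive Theorems 3.11–3.13. Wang [7] studies rare events in a correctly specified logistic model. Sei [8] varies the link function. Park [9] considers finite samples with fewer minority points than features. Logistic regression is also known to approach a max-margin classifier on separable data as regularization vanishes [10]. Our limits arise on nonseparable data without regularization.

### A.2 Convex Asymptotics and Extremes

We use the standard theory of epi-convergence [11]. Combining convexity with Poisson limits of extremes is a method of Davis, Knight and Liu [12] and Knight [13]. The split in Theorem 3.11 between a Poisson limit and a deterministic limit parallels the extreme and intermediate regimes of quantile regression [14]. Tilts that fail to match a prescribed mean occur in generalized I-projections [15]. The trimmed means in Proposition 3.5(i) are those of zonoid trimming [16].

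## B Notation

- $|\cdot|$ is the Euclidean norm, $z_+=\max(z,0)$, and $\Rightarrow$ is convergence in law.
- $F_N$ and $\bar X_N$ are the empirical distribution and mean of the majority.
- $G_N$ and $m_N$ are those of the minority, so $m_N\to m$.
- $T=\log(N/n)$, and $\hat a=\hat\alpha+T$ is the centered intercept.
- $\operatorname{dom}\Phi$ is the set on which $\Phi$ is finite.

## C Proofs

We work on the probability-one event that $F_N\to F$ weakly and every $X_j$ lies in $C$.

### C.1 Two Lemmas

We often use the following fact. A lower semicontinuous (lsc) convex function that is finite at $0$ and tends to $+\infty$ along every ray from $0$ has a nonempty compact set of minimizers.

**Lemma C.1.** Let $\Phi_N$ be finite convex functions on a Euclidean space. Let $\Phi$ be a proper lsc convex function whose set $\mathcal A$ of minimizers is nonempty and compact.

(a) Suppose $\liminf\Phi_N(b_N)\ge\Phi(b)$ whenever $b_N\to b$. Suppose also that $\limsup\Phi_N(b_N^\circ)\le\Phi(b^\circ)$ for some $b_N^\circ\to b^\circ\in\mathcal A$. Then $\Phi_N$ has a minimizer for large $N$, and the distance from its minimizers to $\mathcal A$ tends to $0$.

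(b) The hypotheses of (a) hold if $\operatorname{dom}\Phi$ has nonempty interior and $\Phi_N\to\Phi$ on a dense set.

(c) Suppose the functions are random, $\operatorname{dom}\Phi$ has nonempty interior, and the finite-dimensional distributions of $\Phi_N$ converge to those of $\Phi$ on a countable dense set $D$. If $\Phi$ is deterministic, the conclusion of (a) holds in probability. If $\mathcal A$ is almost surely a singleton, the minimizers converge to it in law.

*Proof.* (a) Let $\mathcal A_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\mathcal A$. Compactness and the first hypothesis give
$$\liminf_N\min_{\partial\mathcal A_\varepsilon}\Phi_N\ge\min_{\partial\mathcal A_\varepsilon}\Phi>\Phi(b^\circ).$$
For large $N$, the interior point $b_N^\circ$ therefore has a smaller value than every boundary point. By convexity, $\Phi_N$ attains its minimum, and does so only in $\mathcal A_\varepsilon$.

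(b) By [11, Theorem 7.17], these conditions imply that $\Phi_N$ epi-converges to $\Phi$. Epi-convergence includes both hypotheses of (a).

(c) Each function is determined by its values on $D$. Apply Skorokhod's representation theorem in $[-\infty,\infty]^D$, and then use (a) and (b). ∎

**Lemma C.2.** For every $B>0$,
$$\int\ell\big(B(1+|y|)-T\big)\,dG_N\to0,\qquad\int|y|\,\sigma\big(B(1+|y|)-T\big)\,dG_N\to0.$$

*Proof.* Both integrands decrease in $T$. With $T$ replaced by a constant $T_0$, they are continuous and of at most linear growth, so their $G_N$-integrals converge to their $G$-integrals. Now let $T_0\to\infty$ and use dominated convergence. ∎

### C.2 Proof of Theorem 3.2

*Proof Sketch.* Once the intercept is centered, the logistic loss increases to the exponential loss. A lower bound then needs only weak convergence, and an upper bound needs the law of large numbers at a single point.

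*Proof.* Since $\ell(-z)=\ell(z)-z$, the function $J_N(a,\beta)=L_N(a-T,\beta)-T$ equals
$$-a-\beta\cdot m_N+\int\ell(a-T+\beta\cdot y)\,dG_N+\int e^T\ell(a-T+\beta\cdot x)\,dF_N.$$
Let $J(a,\beta)=-a-\beta\cdot m+e^{a+K(\beta)}$. It is convex, and it is lsc by Fatou's lemma.

The first integral tends to $0$ locally uniformly, by Lemma C.2. The function $e^T\ell(z-T)$ is nonnegative and increases in $T$ to $e^z$, locally uniformly in $z$. Insert a compactly supported continuous cutoff in the second integral, pass to the limit, and let the cutoff increase to $1$. This gives
$$\liminf J_N(a_N,\beta_N)\ge J(a,\beta)\quad\text{whenever }(a_N,\beta_N)\to(a,\beta).\tag{5}$$
At each fixed $(a,\beta)$, the bound $e^T\ell(z-T)\le e^z$ and the strong law give, almost surely,
$$\limsup J_N(a,\beta)\le J(a,\beta).\tag{6}$$

If $K(\beta)<\infty$, the unique best $a$ is $-K(\beta)$, with value $1+K(\beta)-\beta\cdot m$. By Hölder's inequality, $K$ is strictly convex on its domain, because $F$ is not concentrated on a hyperplane.

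Let $m\in\operatorname{int}C$. Then $\mathbb P(u\cdot(X-m)>0)>0$ for each $u\ne0$, so $K(\beta)-\beta\cdot m$ tends to $+\infty$ along every ray. Hence $J$ has a unique minimizer, and Lemma C.1(a) proves the first claim.

Now let $m\notin\operatorname{int}C$, and suppose $\hat\beta$ is bounded along a subsequence. For large $N$, we have $e^T\ell(z-T)\ge4(z-\log4)_+$, and some fixed ball has $F_N$-mass at least $1/2$. Hence, for a constant $B$,
$$-\hat a-B+2(\hat a-B)_+\le J_N(\hat a,\hat\beta)\le J_N(0,0)\le1+o(1).$$
So $\hat a$ is bounded as well. Let $(a,\beta)$ be a limit point. By (5), and by (6) at the points of a fixed minimizing sequence for $J$, the point $(a,\beta)$ minimizes $J$. In particular $K(\beta)<\infty$.

Choose $u\ne0$ with $u\cdot(x-m)\le0$ on $C$. This inequality is strict with positive $F$-probability, so
$$\mathbb E\,e^{(\beta+u)\cdot(X-m)}<\mathbb E\,e^{\beta\cdot(X-m)}.$$
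This contradicts minimality. ∎

### C.3 Proof of Theorem 3.4

*Proof Sketch.* On the scale $T$, the minority loss becomes a hinge. The majority loss vanishes if all scores on $C$ are at most $-1$, and diverges otherwise.

*Proof.* Put $\Phi_N(a,b)=L_N(Ta,Tb)/T$. Define
$$\Phi(a,b)=\int(-a-b\cdot y)_+\,dG\quad\text{if }a+h_C(b)\le-1,$$
and $\Phi=+\infty$ otherwise. This function is convex and lsc.

Since $|\ell(Tz)/T-z_+|\le(\log2)/T$, the minority part of $\Phi_N$ converges locally uniformly to the displayed integral. The majority part is nonnegative. It is at most $1/T$ when $a+h_C(b)\le-1$.

Suppose instead that $(a_N,b_N)\to(a,b)$ with $a+h_C(b)>-1$. There are $\eta\in(0,1)$ and an open ball $U$ with $F(U)>0$ such that $a_N+b_N\cdot x\ge-1+\eta$ on $U$ for large $N$. The majority part is then at least
$$F_N(U)\,\frac{e^T\ell(-(1-\eta)T)}{T}\ge F_N(U)\,\frac{e^{\eta T}}{2T}\to\infty.$$
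This verifies both convergence hypotheses of Lemma C.1(a).

It remains to identify the minimizers. We have $H(0)=1$. For $u\ne0$ and $t>0$,
$$H(tu)\ge t\int\big(h_C(u)-u\cdot y\big)_+\,dG,$$
and the integral is positive by Assumption 3.3. Thus $H>0$ everywhere, and $\arg\min H$ is nonempty and compact.

For fixed $b$ with $h_C(b)<\infty$, the best $a$ is $-1-h_C(b)$, with value $H(b)$. This $a$ is unique because $H(b)>0$. Jensen's inequality gives
$$H(b)\ge1+h_C(b)-b\cdot m.\tag{7}$$
So $h_C(b)\le b\cdot m$ on $\arg\min H$, and $h_C$ is bounded there. Hence $\arg\min\Phi$ is the compact set in the theorem, and Lemma C.1(a) applies.

If $m\in C$, then (7) gives $H\ge1=H(0)$. If $m\notin C$, choose $u$ with $u\cdot m>h_C(u)$. The right derivative of $H(tu)$ at $0$ is $h_C(u)-u\cdot m<0$, so $0$ is not a minimizer. ∎

### C.4 Proof of Proposition 3.5

*Proof.* (i) For $b\in\operatorname{dom}h_C$,
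$$H(b)=\max_{0\le w\le1}\int w(y)\big(1+h_C(b)-b\cdot y\big)\,dG.$$
The set of weights is convex and weak\*-compact in $L^\infty(G)$. The integral is affine and continuous in $w$ and convex in $b$, so the minimax theorem applies. For fixed $w$, the infimum over $b$ is $\int w\,dG$ if the stated constraint holds. Otherwise it is $-\infty$, by separation.

(ii) Fix a sample and translate all its points by $v$. Write $H_v$ for the resulting objective and $V(v)=\min H_v$. Let $\Omega$ be the set of $v$ for which Assumption 3.3 holds and $m+v\notin C$.

For $v\in\Omega$, the lsc function $u\mapsto\max_i\big(h_C(u)-u\cdot(y_i+v)\big)$ has a positive minimum on the unit sphere. Therefore $\Omega$ is open, and locally in $v$ we have $H_v(b)\ge\eta|b|$ for some $\eta>0$. The minimizers are thus locally bounded, so $V$ is locally Lipschitz on $\Omega$. It is differentiable almost everywhere.

Let $v$ be a point of differentiability and let $b$ minimize $H_v$. By Theorem 3.4, $b\ne0$. We have $V(v+te)\le H_{v+te}(b)$, with equality at $t=0$. For $e\perp b$, the right side is constant in $t$. For $e=b$ and small $t>0$, it is at most $V(v)-t|b|^2/n$, because some hinge term is positive. Hence $\nabla V(v)$ is a strictly negative multiple of $b$. All minimizers therefore lie on one ray $\{tu:t>0\}$.

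On this ray, $H_v(tu)=n^{-1}\sum_i(1-t\zeta_i)_+$ for some real numbers $\zeta_i$. If this function is constant on an interval, its value there is a multiple of $1/n$. So nonuniqueness implies $V(v)\in\{0,1/n,\dots,1\}$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, while $\nabla V\ne0$ wherever it exists. These level sets are therefore null. Fubini's theorem completes the proof. ∎

### C.5 Proof of Corollary 3.6

*Proof.* Assumption 3.3 holds because $y_1<0<y_k$. For $b\ge0$, we have $H(b)=n^{-1}\sum_i(1-by_i)_+$. Its slope changes from negative to positive at $1/y_k$. Theorem 3.4 gives $\hat\alpha/T\to-1$ and $\hat\beta/T\to1/y_k$.

Put $w_i=1-\sigma(\hat\alpha+\hat\beta y_i)$. Then $w_i\to1$ for $i<k$, and $w_i\to0$ for $i>k$. The first-order conditions are
$$\sum_iw_i=\sum_j\sigma(\hat\alpha+\hat\beta X_j),\qquad\sum_iw_iy_i=\sum_jX_j\,\sigma(\hat\alpha+\hat\beta X_j).\tag{8}$$
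Since $X_j\le0$, we have $\sigma(\hat\alpha+\hat\beta X_j)\sim e^{\hat\alpha+\hat\beta X_j}$ uniformly in $j$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the distribution functions of $F_N$ and $F$ differ by $O(N^{-1/3})$ almost surely. For $\beta>0$, the function $e^{\beta x}$ has total variation $1$ on $(-\infty,0]$. Karamata's Abelian theorem therefore gives
$$\int e^{\hat\beta x}dF_N=\int e^{\hat\beta x}dF+O(N^{-1/3})\sim A\,\Gamma(p+1)\,\hat\beta^{-p}.\tag{9}$$

For $x\le0$ and $\beta\ge1/\varepsilon$, we have $|x|e^{\beta x}\le\varepsilon e^{\beta x}+\varepsilon e^{-\beta\varepsilon}$. With (8) and (9), this gives $|\sum_iw_iy_i|\le(\varepsilon+o(1))\sum_iw_i$ for every $\varepsilon>0$. Hence $\sum_iw_iy_i\to0$, so $w_k\to w$. This is the second claim.

Now $\sum_iw_i\to k-1+w$. The first claim follows from the first equation in (8), together with (9). ∎

### C.6 A Reduction for Heavy Tails

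Let $D_\alpha(s)=\ell(\alpha+s)-\ell(\alpha)-\sigma(\alpha)s$. Since $0\le\sigma\le1$ and $0\le\sigma'(z)\le e^z$,
$$0\le D_\alpha(s)\le|s|,\qquad D_\alpha(s)\le e^\alpha(e^s-1-s)\le e^\alpha|s|\,|e^s-1|.\tag{10}$$
Uniformly for $|\alpha+T|\le1$ and $|\beta|\le1$,
$$L_N(\alpha,\beta)-L_N(\alpha,0)=-\beta\cdot m_N+e^T\sigma(\alpha)\,\beta\cdot\bar X_N+\frac1n\sum_jD_\alpha(\beta\cdot X_j)+o(1)|\beta|.\tag{11}$$
Indeed, the remainder is $\int[\ell(\alpha+\beta\cdot y)-\ell(\alpha)]\,dG_N$. Its absolute value is at most $|\beta|\int|y|\,\sigma(1+|y|-T)\,dG_N$, and Lemma C.2 applies.

Now consider the setting of Theorem 3.9 or 3.11. Translating both classes preserves the slope and the tail assumptions. We may therefore take $\mathbb EX=0$ and $m=\delta$.

If $u$ is heavy, then $h_C(u)=K(u)=\infty$. If $u\ne0$ is not heavy, then $u\cdot m<0\le h_C(u)$, and $K(u)\ge0$ by Jensen's inequality. In both cases $u\cdot m<h_C(u)$ and $K(u)-u\cdot m>0$. Thus $m\in\operatorname{int}C$ and $\beta^*=0$. By Theorem 3.2, the fit eventually exists and $\hat a\to0$. We work on the event $|\hat a|\le1$, whose probability tends to one.

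Let $\theta,r\to\infty$ be deterministic sequences, and put
$$\lambda=\theta/r,\qquad\rho=Ne^{-\theta}/n,\qquad k=Ne^{-\theta}/r.$$
In every application, $\lambda\to0$ and $\liminf\rho>0$. The point $\hat\beta/\lambda$ minimizes the convex function
$$\Psi_N(b)=\big[L_N(\hat\alpha,\lambda b)-L_N(\hat\alpha,0)\big]/\lambda.$$
Fix $b$, and write $\xi=b\cdot X$ and $\xi_j=b\cdot X_j$. Since $\bar X_N\to0$, equation (11) gives
$$\Psi_N(b)=-\delta\cdot b+R_N(b)+o(1),\qquad R_N(b)=\frac1k\sum_jg_N(\xi_j/r),\qquad g_N(z)=\frac\rho\theta D_{\hat\alpha}(\theta z).\tag{12}$$

**Lemma C.3.** The function $g_N$ is nonnegative, and it is nondecreasing on $[0,\infty)$. The following hold uniformly over $|\hat a|\le1$.

(a) $k^{-1}g_N(\xi/r)\le\min\big\{e\,|\xi|\,|e^{\lambda\xi}-1|/N,\ |\xi|/n\big\}$.

(b) If $\rho\to\rho_\infty\in(0,\infty]$, then $g_N(z)\to\rho_\infty(z-1)_+$ locally uniformly on $\mathbb R\setminus\{1\}$, where $\infty\cdot0=0$.

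(c) If $\rho=1$, then $|g_N(z)-(z-1)_+|\le o(1)(1+|z|)$ uniformly in $z$.

*Proof.* The first sentence follows from convexity of $\ell$, and (a) follows from (10). Since $\hat\alpha=\hat a-\theta-\log\rho$,
$$g_N(z)=\frac\rho\theta\log\Big(1+\frac{e^{\hat a+\theta(z-1)}}{\rho}\Big)+O\big(e^{-\theta}(1+|z|)\big).$$
This gives (c). For $z<1$, the main term is at most $e^{1+\theta(z-1)}/\theta\to0$. For $z>1$, it tends to $\rho_\infty(z-1)$ when $\rho_\infty<\infty$. The main term increases in $\rho$, which gives the case $\rho_\infty=\infty$. ∎

Because these estimates are uniform in $\hat a$, its dependence on the sample plays no role below.

### C.7 Proof of Theorem 3.9

*Proof Sketch.* We show that $R_N(b)\to0$ when $\tau(b)<1$, and that $R_N(b)\to\infty$ when $\tau(b)>1$.

*Proof.* Both choices of $\psi$ have the following properties. For $q>1$, we have $\psi(qt)-\psi(t)\to\infty$ and $\sum_{i\ge1}e^{\psi(q^i)-\psi(q^{i+1})}<\infty$. Beyond some $t_0$, the function $\chi(t)=\psi(t)-\log t$ increases to $\infty$, while $\chi(t)/t$ decreases to $0$.

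The function $\tau$ is positively homogeneous. If $s>\tau(u)$, $s'>\tau(v)$ and $q>1$, then for large $t$,
$$\mathbb P\big((u+v)\cdot X>q(s+s')t\big)\le2e^{-\psi(qt)}<e^{-\psi(t)}.$$
So $\tau$ is subadditive, and hence convex and continuous. Let $\Phi(b)=-\delta\cdot b$ on $\{\tau\le1\}$, and $\Phi=+\infty$ elsewhere. Its domain contains a neighborhood of $0$. By admissibility, it tends to $+\infty$ along every ray.

Use (12) with $\theta=\theta_N$ and $r=r_N$. Then $\lambda=\chi(r)/r\to0$ and $\rho\ge1$. Also $r\le M_N$, with equality if $n\le M_N$. Therefore $k=Ne^{-\psi(r)}\ge1$.

*Case $\tau(b)<1$.* Choose $q>1$ with $\tau(b)<q^{-2}$. Then $\mathbb P(\xi>q^i)\le e^{-\psi(q^{i+2})}$ for large $i$. Summing over the intervals $(q^i,q^{i+1}]$ gives
$$\mathbb E\big[e^{\psi(\xi)};\ \xi>t_0\big]<\infty.\tag{13}$$
For $t_0<\xi\le r$, we have $\lambda\xi\le\chi(\xi)$, so $\xi e^{\lambda\xi}\le e^{\psi(\xi)}$. For $\xi\le t_0$ and large $N$, we have $|e^{\lambda\xi}-1|\le1$. Dominated convergence gives $\mathbb E[|\xi|\,|e^{\lambda\xi}-1|;\ \xi\le r]\to0$. By Lemma C.3(a), the terms with $\xi_j\le r$ contribute $o_P(1)$ to $R_N(b)$.

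Let $\eta_N=\mathbb E[e^{\psi(\xi)};\ \xi>r]$, which tends to $0$ by (13). If $n\le M_N$, the probability that some $\xi_j$ exceeds $r$ is at most $e^{\psi(r)}\mathbb P(\xi>r)\le\eta_N$. If $n>M_N$, the terms with $\xi_j>r$ contribute at most $n^{-1}\sum_j\xi_j\mathbf 1\{\xi_j>r\}$. This has expectation $e^{\chi(r)}\mathbb E[\xi;\ \xi>r]\le\eta_N$. Hence $R_N(b)\to0$ in probability.

*Case $\tau(b)>1$.* Choose $q>1$ with $q^2<\tau(b)$. The number of indices with $\xi_j>qr$ is binomial. Its mean is at least
$$Ne^{-\psi(r/q)}=k\Lambda_N,\qquad\text{where }\Lambda_N=e^{\psi(r)-\psi(r/q)}\to\infty.$$
With probability tending to one, this number is at least $k\Lambda_N/2$. Lemma C.3(b), applied along subsequences, gives $\liminf g_N(q)\ge q-1$. So $R_N(b)\to\infty$ in probability.

The set $\{\tau\ne1\}$ is open and dense, and Lemma C.1(c) completes the proof. ∎

### C.8 Proof of Theorem 3.11

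*Proof Sketch.* Points much smaller than $r$ are negligible, and each remaining point contributes a hinge. The remaining points form a Poisson process when $c<\infty$ and obey a law of large numbers when $c=\infty$.

We use three standard consequences of Assumption 3.10 [17, Chapters 2 and 6].

- **Poisson limit.** For each $\varepsilon>0$, the finite configuration of points $X_j/M_N$ of norm greater than $\varepsilon$ converges in law to that of the $Z_l$.
- **Karamata's theorem.** For $0<p<\kappa$, we have $\mathbb E[|X|^p;\ |X|>t]=O(t^p\bar F(t))$. For $p>\kappa$, we have $\mathbb E[|X|^p;\ |X|\le t]=O(t^p\bar F(t))$.
- **Potter's bound.** If $x\ge1$ and $t/x$ is large, then $\bar F(t/x)\le2x^{\kappa+1}\bar F(t)$.

*Proof.* **Scales.** If $c<\infty$, take $r=M_N$ and $\theta=\log(N/M_N)$. Then $k=1$ and $\rho\to1/c$.

If $c=\infty$, take $r=r_N$ and $\theta=T$. Then $\rho=1$ and $k=n/r$. The function $t\bar F(t)$ is regularly varying with negative index, and $r\bar F(r)/(M_N\bar F(M_N))\sim n/M_N\to\infty$. So $r/M_N\to0$ and $k\to\infty$.

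In both cases $r\bar F(r)\sim e^{-\theta}$. Hence $k\sim N\bar F(r)$, $\theta\sim(\kappa-1)\log r$ and $\lambda\to0$.

**Small points.** Fix $b$ and $\varepsilon>0$ with $\varepsilon|b|\le1/2$. By Lemma C.3(a), the contribution to $R_N(b)$ from $|X_j|\le\varepsilon r$ is bounded by a random variable with mean
$$e\,\mathbb E\big[|\xi|\,|e^{\lambda\xi}-1|;\ |X|\le\varepsilon r\big].$$
The part with $|X|\le1/\lambda$ tends to $0$ by dominated convergence. On the rest, $|e^{\lambda\xi}-1|\le e^{\theta/2}$. Karamata's theorem and Potter's bound give
$$\mathbb E\big[|X|;\ |X|>r/\theta\big]=O\big(\theta^\kappa r\bar F(r)\big)=O(\theta^\kappa e^{-\theta}).$$
So the small points contribute $o_P(1)$.

**Large points, $c<\infty$.** Given finitely many vectors $b$, choose a common $\varepsilon$. By homogeneity, $\nu\{z:b\cdot z=1\}=0$, so almost surely no $Z_l$ lies on these hyperplanes. Points $Z_l$ of norm at most $\varepsilon$ contribute nothing to (3). The Poisson limit and Lemma C.3(b) now show that $\Psi_N\to\Phi_c$ in finite-dimensional distributions.

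**Large points, $c=\infty$.** The variable $k^{-1}\sum_j(1+|X_j|/r)\mathbf 1\{|X_j|>\varepsilon r\}$ has bounded mean. By Lemma C.3(c),
$$R_N(b)=\frac1k\sum_j(\xi_j/r-1)_++o_P(1).$$
Truncate each summand at $B$. The mean of the normalized sum then tends to $\int\min\{(b\cdot z-1)_+,B\}\,d\nu$, and its variance is $O(B^2/k)\to0$. By Karamata's theorem, the mean of the discarded part has limit superior $O(B^{1-\kappa})$. Letting $B\to\infty$ gives $\Psi_N(b)\to\Phi_\infty(b)$ in probability.

**The limit programs.** Only finitely many $Z_l$ lie outside any ball centered at $0$. So $\Phi_c$ is lsc, convex and finite near $0$.

Let $S_0$ be a countable dense subset of the unit vectors in $\operatorname{supp}\nu$. On every open circular cone with axis in $S_0$ and rational angle, $\int\min(|z|,1)\,d\nu=\infty$, because $\kappa>1$. Almost surely, the norms of the $Z_l$ in each of these cones have infinite sum. Every heavy $u$ has $u\cdot s>0$ for some $s\in S_0$. It follows that $\sum_l(u\cdot Z_l)_+=\infty$ for all heavy $u$ simultaneously.

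Along a heavy ray, the penalty in (3) therefore grows superlinearly or becomes infinite when $c<\infty$. When $c=\infty$, it is positive and homogeneous of degree $\kappa$. Along any other ray, $-\delta\cdot b\to+\infty$ by admissibility. Thus $\arg\min\Phi_c$ is nonempty and compact, and Lemma C.1(c) gives (i) and (ii).

**Uniqueness.** Let $R$ be the penalty in (3) and $R^*$ its convex conjugate, so that $\arg\min\Phi_c=\partial R^*(\delta)$. The non-heavy directions form the polar cone of $\operatorname{supp}\nu$. Hence the admissible shifts are the nonzero interior points of the convex cone generated by $\operatorname{supp}\nu$. On this open set $R^*$ is finite, so it is differentiable almost everywhere. Fubini's theorem gives the uniqueness in (iii). Finally, $R(b)=o(|b|)$ at $0$ and $\delta\ne0$, so the minimizer is nonzero. ∎

### C.9 Proof of Theorem 3.12

*Proof Sketch.* The slope now changes the scores of the largest points by only $O(1)$. These points therefore contribute exponentials instead of hinges.

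*Proof.* Every direction is heavy, so $C=\mathbb R^d$ and $\operatorname{dom}K=\{0\}$. Theorem 3.2 gives $\hat a\to0$. If $\kappa<1$, then $N/M_N\to0$, so $N/M_N\to\omega$ in both cases.

The point $M_N\hat\beta$ minimizes $N[L_N(\hat\alpha,b/M_N)-L_N(\hat\alpha,0)]$. By (11), this function equals
$$-\omega\,m\cdot b+(1+o(1))\,b\cdot\sum_j\frac{X_j}{M_N}+\sum_je^TD_{\hat\alpha}\Big(\frac{b\cdot X_j}{M_N}\Big)+o(1).\tag{14}$$
Locally uniformly in $s$, we have $e^TD_{\hat\alpha}(s)\to e^s-1-s$. By (10), it is also $O(s^2)$ for $|s|\le1$.

Consider the points with $|X_j|\le\varepsilon M_N$. By Karamata's theorem, the mean of $\sum|X_j/M_N|^2$ over these points has limit superior $O(\varepsilon^{2-\kappa})$. If $\kappa<1$, the mean of $\sum|X_j/M_N|$ has limit superior $O(\varepsilon^{1-\kappa})$. If $\kappa=1$, symmetry centers $\sum X_j/M_N$, and its second moment has limit superior $O(\varepsilon)$. So these points are negligible in (14) when we let $N\to\infty$ and then $\varepsilon\downarrow0$.

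Apply the Poisson limit to the remaining points. Then (14) converges in finite-dimensional distributions to
$$b\cdot(S-\omega m)+\sum_l\big(e^{b\cdot Z_l}-1-b\cdot Z_l\big),\qquad S=\lim_{\varepsilon\downarrow0}\sum_{|Z_l|>\varepsilon}Z_l.$$
The series converges because $\sum_l|Z_l|^2<\infty$. The limit $S$ exists by absolute convergence if $\kappa<1$. If $\kappa=1$, it exists because the sums over $\varepsilon<|Z_l|\le1$ form an $L^2$-bounded martingale. The displayed function is (4).

Each of the countably many cones in Appendix C.8 has infinite $\nu$-mass and so contains a point $Z_l$. Almost surely, then, every $u\ne0$ has $u\cdot Z_l>0$ for some $l$. Hence (4) is strictly convex and tends to $+\infty$ along every ray. Lemma C.1(c) completes the proof. ∎

### C.10 Proof of Theorem 3.13

*Proof Sketch.* Two configurations of extreme points, each of positive probability, give different directions. A zero–one law then rules out convergence.

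*Proof.* If $n/M_N\to\infty$, parts (ii) and (iii) of Theorem 3.11 give convergence to a constant direction for almost every admissible $\delta$.

Otherwise, fix a subsequence on which $n/M_N\to c<\infty$. Along it, for almost every admissible $\delta$, the direction converges in law to $B_c/|B_c|$. We show that this limit is not constant.

The convex cones generated by $S_0$ and by $\operatorname{supp}\nu$ have the same closure, and so the same interior. Hence $\delta$ lies in the cone generated by $S_0$. Discard the null set of shifts that lie in the span of fewer than $d$ elements of $S_0$. Carathéodory's theorem then writes $\delta$ as a strictly positive combination of linearly independent $s_1,\dots,s_d\in S_0$.

Take $L$ large. Consider the event that exactly $d$ Poisson points $Z_1,\dots,Z_d$ lie outside the unit ball, with each $Z_i$ in a sufficiently small neighborhood of $Ls_i$. This event has positive probability. On it,
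$$\delta=\sum_{i=1}^dt_iZ_i\quad\text{with }0<t_i<1/c,$$
where $1/0=\infty$. The solution $b^\circ$ of $b\cdot Z_i=1$ for $i\le d$ has norm less than $1$, so no other point is active near $b^\circ$. The displayed identity therefore says that $0\in\partial\Phi_c(b^\circ)$. Thus $B_c=b^\circ$, and the ratio $(B_c\cdot s_1)/(B_c\cdot s_2)$ is close to $1$.

Replacing $Ls_1$ by $2Ls_1$ gives another event of positive probability, on which the ratio is close to $1/2$. So $B_c/|B_c|$ is not constant.

Suppose that $\hat\beta/|\hat\beta|$ converged in probability. It would then converge almost surely along a subsequence. The fit is symmetric in $X_1,\dots,X_N$, so the limit would be invariant under finite permutations of the majority sequence. By the Hewitt–Savage zero–one law it would be constant, which is a contradiction. ∎
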